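# Face decomposition for a class of nonconvex programming problems: fine grids can be thinned by almost $e$ per dimension, and no more

Claude

*Autonomous unpublished manuscript*

## Abstract

Shen and Wang approximately minimize a monotone function of $k$ positive linear forms over a polytope, under a polynomial growth condition, by solving a linear program at each node of a $(k-1)$-dimensional geometric grid. This paper determines how much of that grid is needed as the rank $k$ grows. For every $\beta<e$, a deterministic algorithm gives the same guarantee with $O(\beta^{-k})$ times as many linear programs and function evaluations, provided that the grid ratio is close enough to one and every axis has enough nodes. These thresholds depend only on $\beta$, and not on the rank or the polytope. A second, randomized algorithm comes with explicit constants. Conversely, no algorithm that knows the function only through its values achieves such a bound with $\beta>e$, even if it is adaptive and randomized. The restriction on the grid ratio cannot be dropped.

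**MSC:** 90C26; 90C29; 90C60

**Keywords:** nonconvex programming; low-rank function; approximation algorithm; approximate Pareto set; oracle lower bound

## 1 Introduction

We study the problem

$$(P):\quad \min f(x)=\varphi(a_1^\top x,\dots,a_k^\top x)\quad\text{s.t. }x\in\Omega,$$

where $k\ge2$, $\Omega\subset\mathbb R^n$ is a nonempty polytope, and $\varphi:\mathbb R^k_+\to\mathbb R_+$ is continuous. As in [1], we assume that

- (A1) $\varphi$ is nondecreasing in each argument;
- (A2) $\varphi(\lambda y)\le\lambda^c\varphi(y)$ for all $y\in\mathbb R^k_+$ and $\lambda>1$, with a known $c>0$;
- (A3) each $a_i^\top x$ is positive on $\Omega$.

A point $x\in\Omega$ is *$\varepsilon$-approximate* if $f(x)\le(1+\varepsilon)\min_\Omega f$. Let $[l_i,u_i]$ be the range of $a_i^\top x$ on $\Omega$, numbered so that $u_k/l_k$ is the largest ratio. Throughout, we write

$$d=k-1,\qquad \theta=(1+\varepsilon)^{1/c}-1,\qquad r_i=\ln\frac{u_i}{l_i},\qquad m_i=\frac{r_i}{\ln(1+\theta)},\qquad G=\prod_{i=1}^d m_i .$$

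Problem (P) is NP-hard already for a product of two forms [2]. Mittal and Schulz [3] gave an approximation scheme based on a $k$-dimensional grid, and Goyal and Ravi [4] treated quasi-concave objectives. Shen and Wang [1] put a grid of ratio $1+\theta$ on the first $d$ forms and minimize the last form at each node. Their grid has $\prod_{i\le d}(\lfloor m_i\rfloor+1)\ge G$ nodes. Grids of this kind also underlie the approximate Pareto sets of Papadimitriou and Yannakakis [5] and Herzel et al. [6]. For fixed $k$ and general feasible sets, their order of magnitude is known to be tight [7].

Convexity has been exploited in several ways. Convex Pareto sets [8] approximate by convex combinations, so they need not contain a good solution of (P) when $\varphi$ is not quasi-concave. Compton et al. [9] obtained Pareto sets whose size is independent of the ranges, but for maximization. Closest to our question, Wegel et al. [10] relate asymptotic covering numbers of Pareto fronts to coverings by translates of a simplex. The volume of such a simplex is also the source of the number $e$ below. A limit $\theta\to0$ taken for one front, however, gives no bound when the rank grows at fixed $\theta$, since the front then need not look flat at the scale of the grid.

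The purpose of this article is to find the best possible saving per dimension in that regime. There are three results.

First, for every $\beta\in(1,e)$ there are constants $\mu$ and $C$ such that, whenever $\theta\le1/\mu$ and $m_1,\dots,m_d\ge\mu$, a deterministic algorithm finds an $\varepsilon$-approximate solution with at most

$$C\beta^{-d}G$$

linear programs and evaluations of $\varphi$ (Theorem 2). As in [1], the subproblems are chosen from the ranges and the accuracy alone.

Second, for $\theta\le1/4$ a randomized algorithm satisfies a fully explicit bound (Theorem 3). If $\theta=0.01$ and all $u_i/l_i=100$, it solves $O(327^d)$ linear programs, whereas $G>462^d$.

Third, every algorithm that accesses $\varphi$ only through its values and succeeds with probability at least $p$ needs at least

$$\frac{p}{2\sqrt k}\,e^{-d}G-1$$

evaluations in the worst case (Theorem 4). Thus neither the base $e$ nor the exponent $k-1$ of $1/\varepsilon$ can be improved in this model. As in [1], subproblems are assumed to be solved exactly.

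Section 2 develops the decomposition. Section 3 contains the algorithms, their analysis and the lower bound. Sections 4 and 5 give conclusions and discussion.

## 2 Equivalent subproblems and the decomposition technique

### 2.1 Equivalent subproblems

Put $Y(x)=(a_1^\top x,\dots,a_d^\top x)$ and $H=\prod_{i\le d}[l_i,u_i]$. For $x,x'\in\Omega$, say that $x'$ *covers* $x$ if

$$Y(x')\le(1+\theta)Y(x)\quad\text{and}\quad a_k^\top x'\le a_k^\top x .$$

By (A1) and (A2), this implies $f(x')\le(1+\varepsilon)f(x)$. A subset of $\Omega$ in which every $x\in\Omega$ has a cover is called a *one-exact $\theta$-Pareto set* [6].

For a polyhedron $T\subseteq\mathbb R^d$, consider

$$Q(T):\quad \operatorname{lexmin}\ \bigl(a_k^\top x,\,Y(x)\bigr)\quad\text{s.t. }x\in\Omega,\ Y(x)\in T .$$

This lexicographic problem is solved by at most $k$ linear programs. The next theorem is the familiar fact that inactive constraints may be dropped. Proposition 1 of [1] uses a similar observation when all the grid constraints can be dropped.

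**Theorem 1** *Let $\bar x$ solve $Q(T)$, and let $F$ be the face of $T$ that has $Y(\bar x)$ in its relative interior. Then $Q(T)$ and $Q(\operatorname{aff}F)$ have the same optimal solutions.*

*Proof* Suppose that a feasible point $x$ of $Q(\operatorname{aff}F)$ has a lexicographically smaller objective vector than $\bar x$. For small $\lambda>0$, the point $\bar x+\lambda(x-\bar x)$ also has a smaller vector, and $Y$ maps it into $F\subseteq T$. This contradicts the choice of $\bar x$. Hence the two problems have the same optimal vector. That vector includes $Y(x)$, so their optimal solutions coincide. □

Call a finite family $\mathcal T$ of polyhedra *admissible* for a box if, for every $y$ in the box, some $T\in\mathcal T$ satisfies

$$y\in T\subseteq\{v: v\le(1+\theta)y\}.\tag{2.1}$$

The *flats* of $\mathcal T$ are the distinct affine hulls of the nonempty faces of its members, including the members themselves.

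**Corollary 1** *Let $\mathcal T$ be admissible for $H$. Take one solution of $Q(E)$ for each flat $E$ of $\mathcal T$ for which this problem is feasible. These points form a one-exact $\theta$-Pareto set.*

*Proof* Given $x\in\Omega$, choose $T$ as in (2.1) for $y=Y(x)$. Since $x$ is feasible for $Q(T)$, every solution of $Q(T)$ covers $x$. By Theorem 1, one of them has been taken. □

Faces of a product are products of faces. Consequently, admissible families on disjoint groups of coordinates give an admissible product family, and the numbers of flats multiply. On a single axis with $m_i\ge2$, the half-lines

$$(-\infty,\,l_i(1+\theta)^j],\qquad j=1,\dots,\lceil m_i\rceil,\tag{2.2}$$

form an admissible family with $\lceil m_i\rceil+1\le2m_i$ flats.

### 2.2 Face decomposition technique

On a block of several axes, fewer vertices suffice than in a product of the families (2.2). For example, let $Z=\{z\in\mathbb Z^2:z_1\equiv z_2 \pmod 3\}$. For every $t\in\mathbb R^2$, the point $t-(\frac53,\frac53)$ lies below a convex combination of points $z\in Z$ with $z\le t$. Up to symmetry, the only nontrivial case is $\lfloor t\rfloor=(1,0)$, where we use $\frac23(0,0)+\frac13(1,-2)$. The density of $Z$ is $1/3$, while a square grid with this property needs density $9/25$.

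We first show that this gain approaches $e$ per coordinate in large blocks. We then show that faces of positive dimension contribute few flats, because many such faces share one affine hull.

Fix a block size $b\ge2$, write $\mathbf 1=(1,\dots,1)$, and put

$$L=b^2+b+1,\qquad S=\Bigl\{\omega\in\mathbb Z_+^b:\sum_i\omega_i\le b(b+1)\Bigr\},\qquad \sigma=\frac{5L^3\,b!}{b^{2b}} .$$

The following construction uses a random periodic set, in the manner of Rogers [11].

**Lemma 1** *There is a union $Z\subseteq\mathbb Z^b$ of at most $\sigma L^b$ residue classes modulo $L$ such that, for every $t\in\mathbb Z^b$,*

$$t-(b+1)\mathbf 1\ \in\ T_t:=\operatorname{conv}\bigl(Z\cap(t-S)\bigr)-\mathbb R^b_+ .$$

*Proof* Adding a slack coordinate identifies $S$ with the ways to write $b(b+1)$ as an ordered sum of $b+1$ nonnegative integers. Hence each coordinate has mean $b$ on $S$, and $|S|=\binom{b^2+2b}{b}\ge b^{2b}/b!$. Also $S\subseteq\{0,\dots,L-1\}^b$.

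Let $\pi=|S|/L^b$. Draw $N=\lceil4L^3/\pi\rceil$ residue classes independently and uniformly, and let $Z$ be their union. Note that $N\le5L^3/\pi\le\sigma L^b$.

Fix $t$ and a coordinate $i$. For a drawn class $z$, let $\omega$ be the representative of $t-z$ in $\{0,\dots,L-1\}^b$. Set $X=\omega_i-b-1$ if $\omega\in S$, and $X=0$ otherwise. Then

$$\mathbb EX=-\pi,\qquad |X|\le L,\qquad \mathbb EX^2\le\pi L^2 .$$

Since $e^s\le1+s+s^2$ for $|s|\le1$, we obtain $\mathbb E e^{X/(2L^2)}\le1-\pi/(4L^2)$. By Markov's inequality, the sum of the $N$ copies of $X$ is nonnegative with probability at most $e^{-N\pi/(4L^2)}\le e^{-L}$.

There are $bL^b$ pairs $(t\bmod L,\ i)$, and $bL^b<L^{b+1}<e^L$ because $\ln L\le b$. Some outcome therefore makes all these sums negative. For that outcome and any $t$, the vectors $\omega$ that fall in $S$ form a nonempty list with average at most $(b+1)\mathbf 1$. The corresponding points $t-\omega$ belong to $Z\cap(t-S)$, and their average is at least $t-(b+1)\mathbf 1$. □

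Fix such a set $Z$. It depends only on $b$ and can be found by a finite search.

**Lemma 2** *There is $n_0=n_0(b)\ge1$ such that, for real numbers $n_1,\dots,n_b\ge n_0$, the family*

$$\Bigl\{T_t:\ t=\lceil\tau\rceil+(b+1)\mathbf 1,\ \ \tau\in\prod_i[0,n_i]\Bigr\}\tag{2.3}$$

*has at most $2\sigma\prod_i n_i$ flats.*

*Proof* All the sets $t-S$ involved lie in $B=\mathbb Z^b\cap\prod_i[-L,n_i+L]$. Put $\Pi=\prod_i(n_i+3L)$. Each residue class has at most $\Pi/L^b$ points in $B$, so at most $\sigma\Pi$ flats have dimension zero.

A nonempty face of $T_t$ is the convex hull of some points of $Z\cap(t-S)$ plus a cone generated by negative unit vectors. Thus every other flat has the form $z+V$, where $z\in B$ and $V\ne\{0\}$ is spanned by integer vectors of maximum norm at most $L$. The number $\Gamma$ of such subspaces depends only on $b$.

For each $V$, fix an integer vector $g\in V$ with $0<\|g\|_\infty\le L$. Adding multiples of $g$ to $z$ does not change the flat, so we may assume that $z\in B$ and $z+g\notin B$. At most $\sum_iL\Pi/n_i$ points have this property. The total number of flats is therefore at most

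$$\Bigl(\sigma+\frac{\Gamma bL}{n_0}\Bigr)\Bigl(1+\frac{3L}{n_0}\Bigr)^b\prod_in_i ,$$

which gives the claim for large $n_0$. □

**Proposition 1** *Let $I\subseteq\{1,\dots,d\}$ have $b$ elements. Suppose that $\theta\le1/(2n_0)$ and $m_i\ge n_0$ for $i\in I$. Then $\prod_{i\in I}[l_i,u_i]$ has an admissible family with at most $\gamma_b\prod_{i\in I}m_i$ flats, where*

$$\gamma_b=10e^3L^3\,\frac{b!}{b^b}.$$

*Proof* Divide $[l_i,u_i]$ into $h_i=\lceil br_i\rceil$ intervals of equal ratio. On a resulting cell with lower corner $\xi$, introduce affine coordinates $\tau$ by

$$y_i=\xi_i\Bigl(1+\frac{\theta\tau_i}{b+2}\Bigr).$$

The cell becomes $\prod_i[0,n_i]$, where $n_i=(b+2)(e^{r_i/h_i}-1)/\theta$. Use the family (2.3) in each cell, and take the union over all cells.

Let $y$ have coordinates $\tau$ in its cell, and let $t=\lceil\tau\rceil+(b+1)\mathbf 1$. By Lemma 1, $T_t$ contains $\lceil\tau\rceil$ and hence $\tau$. All points of $T_t$ are at most $t\le\tau+(b+2)\mathbf 1$. In the original coordinates, this upper bound is $y+\theta\xi\le(1+\theta)y$. So the family is admissible.

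If $h_i=1$, then $n_i\ge(b+2)r_i/\theta\ge m_i$, since $\ln(1+\theta)\ge\theta/2$. If $h_i\ge2$, then $r_i/h_i\ge1/(2b)$ and $n_i\ge1/(2\theta)$. In both cases $n_i\ge n_0$, so Lemma 2 applies. Moreover, $r_i/h_i\le1/b$ gives

$$h_in_i\le(b+2)e^{1/b}r_i/\theta\le(b+2)e^{1/b}m_i .$$

The number of flats is thus at most $2\sigma e(b+2)^b\prod_{i\in I}m_i\le\gamma_b\prod_{i\in I}m_i$. □

## 3 Algorithms and their computational complexity

### 3.1 Deterministic $\varepsilon$-approximation algorithm

The block size stays fixed as the rank grows. This is why the thresholds below do not depend on $k$.

**Algorithm 1** (Face decomposition with block size $b$)

- **Step 0** Compute the ranges. Split $\{1,\dots,d\}$ into blocks of size $b$ and fewer than $b$ single indices.
- **Step 1** List the flats of the family in Proposition 1 for each block, and those of (2.2) for each single index.
- **Step 2** For every product $E$ of one flat from each list, solve $Q(E)$. If it is feasible, evaluate $f$ at a solution. Return the best point found.

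**Theorem 2** *For every $\beta\in(1,e)$ there are $b$, $\mu$ and $C$, depending only on $\beta$, with the following property. For every $k\ge2$ and every instance of (P) satisfying (A1)–(A3), $\theta\le1/\mu$ and $m_1,\dots,m_d\ge\mu$, Algorithm 1 computes a one-exact $\theta$-Pareto set and an $\varepsilon$-approximate solution. The size of the set, the number of linear programs and the number of evaluations are each at most $C\beta^{-d}G$.*

*Proof* Choose $\beta'\in(\beta,e)$. Stirling's formula gives $\gamma_b^{1/b}\to1/e$, so we can fix $b$ with $\gamma_b\le(\beta')^{-b}$. Let $\mu=\max\{2n_0(b),6\}$.

The product family is admissible for $H$, and correctness follows from Corollary 1. If there are $s<b$ single indices, the number of products $E$ is at most

$$2^s(\beta')^{-(d-s)}G\le(2\beta')^b(\beta')^{-d}G .$$

Each needs at most $k$ linear programs and one evaluation, and $k(\beta/\beta')^d$ is bounded in $k$. The $2k$ linear programs of Step 0 are absorbed because $\beta^{-d}G\ge2^d$. □

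Step 1 does not enumerate the full grid. The list for a block $I$ comes from $O_b(\prod_{i\in I}m_i)$ polyhedra whose complexity is bounded in terms of $b$, and $\prod_{i\in I}m_i\le\beta^{b-d}G$.

### 3.2 Randomized algorithm with explicit constants

The constant $\mu$ obtained above is very large. A different decomposition gives an exponential saving at moderate accuracy. It replaces the $d$ grid constraints by a polyhedral version of one weighted $q$-norm constraint.

Rescale so that all $l_i=1$. Let $0<\eta\le\frac12$ and $\theta\le\eta^2$, and put

$$q=\frac\eta\theta\ge2,\qquad \rho=\frac1q\le\eta,\qquad \kappa=\frac{\eta^4}{16d^2},\qquad M_i=m_i+\frac2\eta\ln\frac4\theta .$$

Let $\chi$ be the maximum of the tangents to $s^q$ at the points $s\ge0$ where $s^q\in\{0,\kappa,\dots,\lceil d/\kappa\rceil\kappa\}$. The function $\chi$ is nondecreasing, agrees with $s^q$ at these points, and exceeds $d$ beyond the last one. Hence, for $s\ge0$,

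$$0\le\chi(s)\le s^q,\qquad\text{and}\qquad \chi(s)\le d\ \Rightarrow\ s^q\le\chi(s)+\kappa .\tag{3.1}$$

For $z\in\mathbb R^d$, consider

$$R(z):\quad\min a_k^\top x\quad\text{s.t. }x\in\Omega,\ \ \sum_{i=1}^d\chi(e^{-z_i}a_i^\top x)\le d .$$

This is a linear program with $d$ additional variables and $O(d^4/\eta^4)$ additional constraints.

**Algorithm 2** (Random decomposition)

- **Step 0** Compute the ranges and set
$$N=\Bigl\lceil\frac{16d}{\eta^4(1-\eta)^{4d}}\cdot\frac{d!}{d^d}\prod_{i=1}^dM_i\Bigr\rceil .\tag{3.2}$$
- **Step 1** Draw $N$ independent vectors $z$. Their coordinates are independent, and $z_i$ has density proportional to $\exp(-\eta e^{-qz_i})$ on $(-\infty,\bar z_i]$, where $\bar z_i=r_i+\rho\ln\frac4{\eta\theta}$.
- **Step 2** Solve each $R(z)$ and return the solution with the least value of $f$. If none is feasible, return any point of $\Omega$.

**Theorem 3** *Assume (A1)–(A3), $0<\eta\le\frac12$ and $\theta\le\eta^2$. For every $k\ge2$, Algorithm 2 returns an $\varepsilon$-approximate solution with probability at least $1-1/e$.*

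The proof compares two parametrizations of the normal vectors of a convex set. One is a variant of Minty's [12]. The other is the weighted logarithmic maximization that appears in Saint-Raymond's volume argument [13]. We use Rademacher's theorem and the area formula [14]: an injective, locally Lipschitz map $\Xi$ from an open subset of $\mathbb R^d$ to $\mathbb R^d$ is differentiable almost everywhere, and $\operatorname{vol}\Xi(D)=\int_D|\det\Xi'|$ for measurable $D$.

*Proof* Fix an optimal point $x^*$ of (P). We show that a single draw covers $x^*$ with probability at least $1/N$, which implies the theorem. Put

$$y=Y(x^*),\qquad t=(1+\theta)y,\qquad K=\{Y(x):x\in\Omega,\ a_k^\top x\le a_k^\top x^*\}.$$

For $\zeta\in(0,\infty)^d$, let $v=v(\zeta)$ be the unique maximizer of $\sum_i\zeta_i\ln(t_i-v_i)$ over $\{v\in K:v<t\}$. It exists because $K$ is compact and contains $y<t$. Define

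$$s=t-v,\qquad \nu_i=\zeta_i/s_i,\qquad w_i=\nu_iv_i ,$$

and write $|\cdot|$ for the sum of the coordinates. The optimality condition is

$$\nu^\top(v'-v)\ge0\quad\text{for all }v'\in K.\tag{3.3}$$

Taking $v'=y$ gives

$$|\zeta|=(1+\theta)\nu^\top y-\nu^\top v\ge\theta|w| .\tag{3.4}$$

Finally, define

$$\Xi_i(\zeta)=(1-\rho)\ln v_i-\rho\ln(d\nu_i),\qquad D=\Bigl\{\zeta:\ \min_i\zeta_i\ge\frac{\eta|\zeta|}{d},\ \ 1-\kappa\le|w|\le1\Bigr\}.$$

*(i) Every $z\in\Xi(D)$ yields a cover of $x^*$.* Let $z=\Xi(\zeta)$ with $\zeta\in D$. Then $(e^{-z_i}v_i)^q=dw_i$. By (3.1), any point of $\Omega$ with image $v$ is feasible for $R(z)$. Since $v\in K$, every solution $x'$ of $R(z)$ satisfies $a_k^\top x'\le a_k^\top x^*$, and so $v'=Y(x')\in K$.

Write $v_i'=(1+\delta_i)v_i$. From (3.1) and (3.3),

$$\sum_iw_i(1+\delta_i)^q\le1+\kappa,\qquad \sum_iw_i\delta_i\ge0 .$$

For $q\ge2$ and $\delta>-1$ we have $(1+\delta)^q\ge1+q\delta+\frac{q^2}4(\delta^+)^2$, where $\delta^+=\max\{\delta,0\}$. Also $\zeta_i\ge\eta\theta|w|/d$ by (3.4), and $|w|\ge1-\kappa\ge\frac12$. Therefore

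$$w_i(\delta_i^+)^2\le\frac{8\kappa}{q^2}=\frac{\eta^2\theta^2}{2d^2}\le\frac{\zeta_i^2}{w_i}.$$

Thus $\delta_i\le\zeta_i/w_i=s_i/v_i$, which means $v'\le t$.

*(ii) The sampling density on $\Xi(D)$ is at least $e^{-\eta d}\prod_i(\theta M_i)^{-1}$.* For $z$ as in (i), $s_i\le2u_i$ gives $d\nu_i\ge\eta\theta/(4u_i)$, and hence $z_i\le\bar z_i$. Since $v\ge\mathbf 1$, we also have $\sum_ie^{-qz_i}\le d|w|\le d$. The normalizing constant of the $i$th density is at most

$$\bar z_i+\rho\int_\eta^\infty\frac{e^{-\tau}}{\tau}\,d\tau\le r_i+\rho\ln\frac{4e}{\eta^2\theta}\le\theta M_i .$$

*(iii) The map $\Xi$ is injective and locally Lipschitz.* Adding (3.3) for two parameters $\zeta$ and $\zeta'$ gives

$$(\nu-\nu')^\top(s-s')\ge0.\tag{3.5}$$

If $\Xi(\zeta)=\Xi(\zeta')$, then $\nu_i/\nu_i'=(v_i/v_i')^{q-1}$. The $i$th term of (3.5) is then negative unless $v_i=v_i'$. It follows that $v=v'$, $\nu=\nu'$ and $\zeta=\zeta'$.

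Inequality (3.5) can also be written as

$$\sum_i\frac{\zeta_i'(s_i-s_i')^2}{s_is_i'}\le\sum_i\frac{(\zeta_i-\zeta_i')(s_i-s_i')}{s_i}.$$

By (3.4) and $v_i\ge1$, we have $\theta\zeta_i/|\zeta|\le s_i\le t_i$. The Cauchy–Schwarz inequality now shows that $s$ is locally Lipschitz in $\zeta$. So are $\nu$ and $\Xi$.

*(iv) The Jacobian of $\Xi$.* At a point of differentiability, let $J_s$ and $J_\nu$ be the Jacobian matrices of $s$ and $\nu$. From (3.5) and $\zeta_i=\nu_is_i$,

$$(J_sh)^\top(J_\nu h)\ge0\quad\text{for all }h,\qquad \operatorname{diag}(\nu)J_s+\operatorname{diag}(s)J_\nu=I .\tag{3.6}$$

For positive vectors $g,g'$, let $\Delta(g,g')=\det(\operatorname{diag}(g)J_s+\operatorname{diag}(g')J_\nu)$. If $h$ lies in the kernel of this matrix, then $(J_\nu h)_i=-(g_i/g_i')(J_sh)_i$. The first part of (3.6) forces $J_sh=J_\nu h=0$, and the second gives $h=0$.

So $\Delta$ never vanishes, and it is positive because $\Delta(\nu,s)=1$. It is affine in each of its $2d$ variables, and being positive on the whole orthant, it is nondecreasing in each.

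Now $\det(-\Xi')=\Delta(g,g')$ with $g_i=(1-\rho)/v_i$ and $g_i'=\rho/\nu_i$. Put

$$\lambda_i=\Bigl(\frac{w_i}{1-\rho}+\frac{\zeta_i}\rho\Bigr)^{-1}.$$

Then $g_i\ge\lambda_i\nu_i$ and $g_i'\ge\lambda_is_i$, so monotonicity and (3.6) give $|\det\Xi'|\ge\prod_i\lambda_i$. By (3.4),

$$\sum_i\frac1{\lambda_i}\le\frac{|\zeta|}\theta\Bigl(\frac1{1-\eta}+\eta\Bigr)\le\frac{|\zeta|}{\theta(1-\eta)^2}.$$

The arithmetic–geometric mean inequality yields $|\det\Xi'|\ge\bigl(d\theta(1-\eta)^2/|\zeta|\bigr)^d$.

*(v) The volume of $\Xi(D)$.* Scaling $\zeta$ leaves $v$ unchanged and scales $w$ by the same factor. Each ray that meets $D$ therefore meets it in an interval whose endpoints have ratio $1/(1-\kappa)$. Integration along rays gives

$$\int_D|\zeta|^{-d}\,d\zeta=\frac{(1-\eta)^{d-1}}{(d-1)!}\ln\frac1{1-\kappa}.$$

By (iii), (iv) and the area formula,

$$\operatorname{vol}\Xi(D)\ge\kappa(1-\eta)^{3d}\frac{(d\theta)^d}{(d-1)!}.$$

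Multiplying by the density bound in (ii) and using $e^{-\eta}\ge1-\eta$, we find that $z\in\Xi(D)$ with probability at least $1/N$. □

For $\theta=0.01$, $u_i/l_i=100$ and $\eta=0.1$, we have $m_i>462$ and $M_i/(e(1-\eta)^4)<326.8$. This gives the example in the introduction.

### 3.3 Lower bound on the computational complexity

An algorithm now receives $\Omega$, the forms, $c$ and $\varepsilon$, and may do unlimited computation with them. It learns about $\varphi$ only by asking for values at points of $\mathbb R^k_+$, which may be chosen adaptively and need not be feasible. We use the classical method of hiding a small dip in the objective [15].

**Theorem 4** *Fix $k\ge2$, $c>0$, $\varepsilon>0$ and ranges $0<l_i<u_i$, with $u_k/l_k$ the largest ratio. Suppose that, on every instance of (P) with these data satisfying (A1)–(A3), a randomized algorithm makes at most $N$ evaluations and returns an $\varepsilon$-approximate solution with probability at least $p$. Then:*

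*(a) $N+1\ge\dfrac{p}{2\sqrt k}\,e^{-d}G$.*

*(b) For every $\beta>1$ there is $\theta_1$, depending only on $\beta$, such that $N+1\ge\dfrac pk\,\beta^{-d}G$ whenever $\theta\ge\theta_1$.*

*Proof* Rescale so that $l_i=1$. Put $\alpha=1+\theta$, and let $A>1$ be a parameter. Let $\ell$ be the piecewise linear function on $(0,\infty)$ that interpolates $\ell(A^j)=j$ for $j\in\mathbb Z$. It is concave and strictly increasing, with

$$\ell(s)\le\log_As,\qquad \ell(A^js)=j+\ell(s).$$

Set $n_i=\lfloor\log_Au_i\rfloor$ and $\bar n=\sum_{i\le d}n_i$. Since $n_k$ is the largest $n_i$, the integers $0,\dots,\bar n$ are covered by $d$ intervals $[h-n_k,h]$ with integers $0\le h\le\bar n$. For one such $h$, the set

$$J=\Bigl\{j\in\mathbb Z^k:0\le j_i\le n_i,\ \sum_{i=1}^kj_i=h\Bigr\}$$

has at least $\frac1d\prod_{i\le d}(n_i+1)$ elements. Take the coordinate functions as the forms, and let

$$\Omega=\Bigl\{y\in\mathbb R^k:1\le y_i\le u_i,\ \sum_{i=1}^k\ell(y_i)\ge h\Bigr\}.$$

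This is a polytope, and it contains $y^j=(A^{j_1},\dots,A^{j_k})$ for every $j\in J$. Its ranges are exactly $[1,u_i]$, because $h\le\bar n\le\sum_{i'\ne i}n_{i'}$ for each $i$.

For $y>0$, define $\psi(y)>0$ by $\sum_i\ell(y_i/\psi(y))=h$. Set $\psi=0$ on the boundary of the orthant. The function $\psi$ is monotone and homogeneous of degree one, hence continuous in the interior. It is continuous at the boundary because $\psi(y)^k\le A^{-h}\prod_iy_i$. Moreover, $\psi\ge1$ on $\Omega$.

Let $s=\lfloor k\ell(\alpha)\rfloor$, and choose $\alpha'>\alpha$ with $\lfloor k\ell(\alpha')\rfloor=s$. The functions

$$\varphi_*(y)=\psi(y)^c,\qquad \varphi_j(y)=\min\Bigl\{\psi(y),\ \max_i\frac{y_i}{\alpha'A^{j_i}}\Bigr\}^c\quad(j\in J)$$

are continuous and satisfy (A1) and (A2). Say that $y$ *detects* $j$ if $\varphi_j(y)\ne\varphi_*(y)$. Every $\varepsilon$-approximate solution $y$ for $\varphi_j$ detects $j$, since

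$$\varphi_j(y)\le\alpha^c\varphi_j(y^j)=(\alpha/\alpha')^c<1\le\varphi_*(y).$$

We claim that one point $y$ detects at most $\binom{s+d}{d}$ indices. Boundary points detect none. For $y>0$, put $v=y/\psi(y)$, and let $j_i^0$ be the least integer with $v_i\le\alpha'A^{j_i^0}$. Every detected $j$ satisfies $j\ge j^0$. Since $\ell(v_i)\le j_i^0+\ell(\alpha')$, we also have

$$\sum_{i=1}^k(j_i-j_i^0)=\sum_{i=1}^k\bigl(\ell(v_i)-j_i^0\bigr)\le k\ell(\alpha').$$

So the vectors $j-j^0$ are nonnegative integer vectors of length $d+1$ with a common sum of at most $s$. This proves the claim.

Fix the random choices and run the algorithm on $\varphi_*$. If no query detects $j$, the run on $\varphi_j$ is identical, and it succeeds only if its output detects $j$. The algorithm thus succeeds for at most $(N+1)\binom{s+d}{d}$ indices. Averaging over the random choices gives

$$N+1\ge\frac pd\cdot\frac{\prod_{i\le d}(n_i+1)}{\binom{s+d}{d}} .\tag{3.7}$$

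For (a), take $A=\alpha^{1/k}$. Then $s=k^2$ and $n_i+1\ge km_i$. The arithmetic–geometric mean inequality gives $\binom{s+d}{d}\le(k^2+k/2)^d/d!$. Since $d!/k^d=k!/k^k\ge\sqrt{2\pi k}\,e^{-k}$, inequality (3.7) yields

$$N+1\ge\frac pd\,e^{-1/2}\,\frac{d!}{k^d}\,G\ge\frac p{2\sqrt k}\,e^{-d}G .$$

For (b), let $\alpha>e$, $\tau=1/\ln\alpha$ and $A=\alpha/\tau$. Then $\ell(\alpha)=(\alpha-1)/(A-1)\le\tau$, so $s\le2d\tau$. Using $\binom{s+d}{d}\tau^s(1-\tau)^d\le1$, we obtain

$$\binom{s+d}{d}\le\Bigl(\frac{\tau^{-2\tau}}{1-\tau}\Bigr)^d,\qquad n_i+1\ge\frac{m_i}{1+\tau\ln(1/\tau)} .$$

Both losses per coordinate tend to one as $\theta\to\infty$, and (b) follows from (3.7). □

**Comparison with [1, 3, 6]:** The method of [3] uses a $k$-dimensional grid, and those of [1, 6] use $d$-dimensional grids with at least $G$ nodes. The pruning rule of [1] removes the nodes above $Y(\hat x)$, where $\hat x$ minimizes the last form. When $Y(\hat x)=(u_1,\dots,u_d)$, it removes at most one node. Under its hypotheses, Theorem 2 improves these worst-case counts by a factor of at least $\beta^d/C$ for any $\beta<e$, and Theorem 4(a) excludes every $\beta>e$.

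On finer grids the gap to the lower bound is polynomial. If $\theta\le(2d)^{-2}$ and all $m_i\ge d^2\ln(4/\theta)$, then $\eta=1/(2d)$ in (3.2) gives $N=O(k^{11/2}e^{-d}G)$. This is within a factor $O(k^6)$ of the bound in Theorem 4(a).

## 4 Conclusions

For problem (P) under (A1)–(A3), a sufficiently fine grid can be replaced by a family of linear subproblems that is smaller by almost a factor of $e$ in each dimension, up to one overall constant. The required fineness does not depend on the rank or the polytope. When $\varphi$ is known only through its values, no larger factor is possible, and on very coarse grids the possible saving per dimension relative to $G$ tends to one.

## 5 Results and discussion

The proofs of Theorems 1–3 use only that $\Omega$ is compact and convex. They therefore cover the extension proposed in [1], in which the forms are replaced by continuous convex functions $g_i$, provided that bounds $0<l_i\le g_i\le u_i$ are known. One applies them to $\{(x,y):x\in\Omega,\ g_i(x)\le y_i\le u_i\}$, and the subproblems become convex programs.

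Convexity cannot be dropped from the bound on Pareto sets. In the finite set $\{y^j:j\in J\}$ of Section 3.3, with $A$ slightly larger than $1+\theta$, no point covers another, and there are at least $G/d$ points.

Theorem 4 counts evaluations. It does not exclude faster methods for a particular known $\varphi$, or methods that evaluate many points per linear program. We have also not determined the exact saving per dimension at a fixed $\theta$, between the two limits $e$ and $1$.

## References

1. Shen, P, Wang, C: Linear decomposition approach for a class of nonconvex programming problems. J. Inequal. Appl. (2017)
2. Matsui, T: NP-hardness of linear multiplicative programming and related problems. J. Glob. Optim. **9**, 113-119 (1996)
3. Mittal, S, Schulz, AS: An FPTAS for optimizing a class of low-rank functions over a polytope. Math. Program. **141**, 103-120 (2013)
4. Goyal, V, Ravi, R: An FPTAS for minimizing a class of low-rank quasi-concave functions over a convex set. Oper. Res. Lett. **41**, 191-196 (2013)
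5. Papadimitriou, CH, Yannakakis, M: On the approximability of trade-offs and optimal access of web sources. In: Proc. 41st IEEE FOCS, pp. 86-92 (2000)
6. Herzel, A, Bazgan, C, Ruzika, S, Thielen, C, Vanderpooten, D: One-exact approximate Pareto sets. arXiv:1908.10561
7. Bazgan, C, Herzel, A, Ruzika, S, Thielen, C, Vanderpooten, D: Approximating multiobjective optimization problems: how exact can you be? arXiv:2305.15142
8. Diakonikolas, I, Yannakakis, M: Succinct approximate convex Pareto curves. In: Proc. 19th ACM-SIAM SODA (2008)
9. Compton, S, Lugosi, G, Mourtada, J, Qian, J, Zhivotovskiy, N: Ratio covers of convex sets and optimal mixture density estimation. arXiv:2602.16142
10. Wegel, T, Di Gennaro, F, So, G, Yang, F: Hedging on the frontier: learning new tasks with few samples. arXiv:2605.30997
11. Rogers, CA: A note on coverings. Mathematika **4**, 1-6 (1957)
12. Minty, GJ: Monotone (nonlinear) operators in Hilbert space. Duke Math. J. **29**, 341-346 (1962)
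13. Saint-Raymond, J: Sur le volume des corps convexes symétriques. Séminaire d'Initiation à l'Analyse, Université Pierre et Marie Curie, Paris (1980/81)
14. Evans, LC, Gariepy, RF: Measure Theory and Fine Properties of Functions. CRC Press, Boca Raton (1992)
15. Nemirovsky, AS, Yudin, DB: Problem Complexity and Method Efficiency in Optimization. Wiley, New York (1983)
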